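# Ada-FISTA on Convex Problems: Convergence Without a Last-Iterate Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ada-FISTA, proposed by Liang and Schönlieb, feeds an estimate of the local strong convexity into the momentum rule of FISTA. It came with striking experiments but no convergence analysis. For convex composite problems and step-size $1/L$, we determine which guarantees of FISTA survive. For arbitrary estimates in $[0,L]$, the objective gaps are summable and the iterates converge weakly, although the momentum may be unbounded. The rates are lost, even when each estimate is the smallest positive eigenvalue of the Hessian on the active coordinates. With $D$ the initial distance to the minimizers: 1) the worst-case gap at iteration $N$ tends to $LD^2/4$, already for two-dimensional Lasso problems; 2) for estimates at most $\bar\alpha$, it is of order $(\bar\alpha+L/N^2)D^2$; 3) on a fixed function of one variable, the gap can vanish arbitrarily slowly along a subsequence; 4) in $\ell^2$, the steps $\|x_k-x_{k-1}\|$ need not tend to zero.**

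## I. Introduction

### A. Problem statement

Sparse regression, image restoration and many learning tasks lead to the problem

$$\min_{x\in\mathcal H}\ \Phi(x)\stackrel{\rm def}{=}R(x)+F(x)\tag{$\mathcal P$}$$

on a real Hilbert space $\mathcal H$. We assume throughout:

**(A.1)** $R$ is proper, closed and convex;
**(A.2)** $F$ is convex, with $L$-Lipschitz gradient;
**(A.3)** $\Phi$ has a minimizer.

We write $\delta_k=\Phi(x_k)-\min\Phi$ and $D=\mathrm{dist}(x_0,\mathrm{Argmin}\,\Phi)$.

### B. FISTA and Ada-FISTA

The Forward–Backward method iterates the map $T(y)=\mathrm{prox}_{R/L}(y-\nabla F(y)/L)$ and guarantees $\delta_k=O(1/k)$. FISTA [2] adds momentum and reaches $O(1/k^2)$. Following Chambolle and Dossal [3], Liang and Schönlieb [1] introduced a parametrized momentum rule, FISTA-Mod. For suitable fixed parameters they obtained $\delta_k=o(1/k^2)$, weak convergence of $x_k$, and $\|x_k-x_{k-1}\|=o(1/k)$.

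They then let one parameter follow the local curvature. The resulting scheme, **Ada-FISTA**, was almost 50 times faster than FISTA in one of their tests.

> **Algorithm 1:** Ada-FISTA [1, Algorithm 3]
>
> **Initial**: $t_0=1$, $y_0=x_0\in\mathcal H$, $x_1=T(y_0)$.
>
> **for** $k=1,2,\dots$: obtain an estimate $\alpha_k\in[0,L]$ of the local strong convexity, and set
> $$r_k=4\,\frac{1-\sqrt{\alpha_k/L}}{1+\sqrt{\alpha_k/L}},\qquad t_k=\frac{1+\sqrt{1+r_kt_{k-1}^2}}2,\qquad a_k=\frac{t_{k-1}-1}{t_k},$$
> $$y_k=x_k+a_k(x_k-x_{k-1}),\qquad x_{k+1}=T(y_k).$$

We have cancelled a common factor in the formula for $r_k$ in [1], which also defines it at $\alpha_k=L$. The choice $\alpha_k\equiv0$ gives FISTA, and $\alpha_k\equiv L$ gives Forward–Backward.

### C. Missing guarantees

No theorem in [1] covers Ada-FISTA. The follow-up [4] turns to restarts, as do other adaptive methods with proven rates, such as [5].

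The difficulty is that $t_k$ can fall abruptly, and then $a_k$ can be of order $k$. The general analyses of momentum that we know take $t_k$ nondecreasing [6], or deduce convergence from $t_k\to\infty$ or from a uniform slack in inequality (1) below [7]. The recent proofs of weak convergence of FISTA [8], [9] also use growing $t_k$.

How much of the theory of FISTA-Mod extends to Ada-FISTA? The table gives the answer. The upper bounds hold for all estimates in $[0,L]$. The examples use *exact* estimates, defined in Section III-A.

| Quantity | Upper bound | Example |
|---|---|---|
| $\delta_N$ | $LD^2/4$ | $\ge\big(\frac{N-2}{N+2}\big)^2LD^2/4$, for $N\ge3$ |
| $\delta_N$, if all $\alpha_k\le\bar\alpha$ | $2(\sqrt{\bar\alpha}+\sqrt L/N)^2D^2$ | same order, for $N\ge8$ |
| $\min_{1\le k\le N}\delta_k$ | $LD^2/(2N)$ | $\ge LD^2/(10N)$ |
| $\delta_k$ on a fixed problem | $\sum_{k\ge1}\delta_k\le12LD^2$ | no rate, in $\mathbb R$ |
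| $x_k$ on a fixed problem | converges weakly | steps do not vanish, in $\ell^2$ |

The closest negative results concern FISTA with its usual increasing momentum. Its iterates can fail to converge strongly [10], and the $o(1/k^2)$ rate of [3]'s schedule admits no universal improvement [11]. In both cases the objective gap is still $O(1/k^2)$ and the steps vanish.

Dividing $\Phi$ and $\alpha_k$ by $L$ leaves the iterates unchanged, so all proofs take $L=1$.

## II. Convergence of Ada-FISTA

In this section the estimates $\alpha_k\in[0,L]$ are arbitrary.

### A. Two observations

*a) The sequence $t_k$:* Since $t_k^2-t_k=r_kt_{k-1}^2/4$ and $r_k$ ranges over $[0,4]$, we have

$$t_k\ge1,\qquad t_k^2-t_k\le t_{k-1}^2.\tag{1}$$

Conversely, every sequence with $t_0=1$ satisfying (1) comes from some estimates. Solving (1) for $t_k$ gives

$$t_k-t_{k-1}\le\frac12+\frac1{8t_{k-1}}\le\frac58,\qquad\text{so}\quad t_k\le k+1.\tag{2}$$

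**Observation I:** Ada-FISTA is FISTA under condition (1) alone, with no monotonicity of $t_k$.

*b) The extrapolated point:* Let $z_0=x_0$, $z_k=x_k+(t_{k-1}-1)(x_k-x_{k-1})$ and $G_k=y_k-x_{k+1}$. Then

$$y_k=x_k+\frac{z_k-x_k}{t_k},\qquad z_{k+1}=z_k-t_kG_k,\qquad x_{k+1}=x_k+\frac{z_{k+1}-x_k}{t_k}.\tag{3}$$

If $\alpha_k=L$, then $t_k=1$, $y_k=z_k$ and $a_{k+1}=0$.

**Observation II:** the estimate $\alpha_k=L$ starts the algorithm afresh from the point $z_k$.

### B. An energy inequality

Define

$$h_k=t_k^2-t_k,\qquad \sigma_k=t_{k-1}^2-h_k\ge0,\qquad d_k=\nabla F(y_k)-\nabla F(x_k),$$

$$g_{k+1}=G_k-\nabla F(y_k)+\nabla F(x_{k+1})\in\partial\Phi(x_{k+1}).$$

We use the standard inequality

$$F(u)\ge F(v)+\langle\nabla F(v),u-v\rangle+\tfrac12\|\nabla F(u)-\nabla F(v)\|^2.\tag{4}$$

The next lemma is the energy estimate of [2] with its gradient terms retained, as in the refined descent lemma of [12].

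**Lemma II.1.** *Let $L=1$ and let $x^\star$ be a minimizer. Then $E_k=t_{k-1}^2\delta_k+\frac12\|z_k-x^\star\|^2$ is nonincreasing for $k\ge1$, and for all $N\ge0$,*

$$E_{N+1}+\sum_{k=1}^N\Big(\sigma_k\delta_k+\frac{h_k}2\|d_k\|^2\Big)+\frac12\sum_{k=1}^{N+1}t_{k-1}^2\|g_k\|^2\le\frac12\|x_0-x^\star\|^2.\tag{5}$$

*Moreover, $\|x_k-x^\star\|\le\|x_0-x^\star\|$ for all $k$.*

**Proof.** Apply (4) to the pairs $(u,y_k)$ and $(y_k,x_{k+1})$. Add the subgradient inequality for $G_k-\nabla F(y_k)\in\partial R(x_{k+1})$. Since $\nabla F(y_k)-\nabla F(x_{k+1})=G_k-g_{k+1}$, we obtain

$$\Phi(x_{k+1})+\tfrac12\|g_{k+1}\|^2+\tfrac12\|\nabla F(u)-\nabla F(y_k)\|^2\le\Phi(u)+\langle G_k,y_k-u\rangle-\tfrac12\|G_k\|^2.$$

Take $u=x_k$ with weight $h_k$ and $u=x^\star$ with weight $t_k$. By (3),

$$E_{k+1}+\tfrac12t_k^2\|g_{k+1}\|^2+\tfrac12h_k\|d_k\|^2\le h_k\delta_k+\tfrac12\|z_k-x^\star\|^2.$$

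For $k\ge1$ the right side equals $E_k-\sigma_k\delta_k$. For $k=0$ only $u=x^\star$ is used, and the right side is $\frac12\|x_0-x^\star\|^2$. Summing gives (5).

In particular $\|z_k-x^\star\|\le\|x_0-x^\star\|$. By (3), each $x_k$ is a convex combination of $z_0,\dots,z_k$. □

### C. Convergence of the objective function

**Theorem II.2 (Worst-case bounds).** *For every $N\ge1$:*

(i) $\delta_N\le LD^2/4$;

(ii) *if $\alpha_k\le\bar\alpha\le L$ for $k<N$, then* $\delta_N\le2(\sqrt{\bar\alpha}+\sqrt L/N)^2D^2$;

(iii) $\min_{1\le k\le N}\delta_k\le LD^2/(2N)$.

**Proof.** Let $x^\star$ be the minimizer nearest to $x_0$. The case $D=0$ follows from (5), so we rescale to $D=1$.

(i) Put $t=t_{N-1}$, $p=t\|g_N\|$ and $q=\|z_N-x^\star\|$. By (5), $p^2+q^2\le1-2t^2\delta_N$. By (3), $t\|x_N-x^\star\|\le q+t-1$. Convexity then gives

$$t^2\delta_N\le t^2\|g_N\|\,\|x_N-x^\star\|\le pq+(t-1)p\le\tfrac12-t^2\delta_N+t-1.$$

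Hence $\delta_N\le(2t-1)/(4t^2)\le1/4$.

(ii) Put $s=\sqrt{\bar\alpha}$. Then $\sqrt{r_k}/2\ge1-s$, so $t_k\ge\frac12+(1-s)t_{k-1}$. It follows that

$$t_{N-1}\ge\frac12\sum_{i<N}(1-s)^i\ge\frac N{2(1+Ns)}.$$

Insert this into $\delta_N\le1/(2t_{N-1}^2)$.

(iii) By (5), $t_{N-1}^2\delta_N+\sum_{k=1}^{N-1}\sigma_k\delta_k\le\frac12$. The weights add up to $\sum_{k=0}^{N-1}t_k\ge N$. □

These bounds do not imply $\delta_k\to0$. Indeed, (5) controls $\delta_k$ only through the weights $t_{k-1}^2$ and $\sigma_k$. Each time $t_k$ regrows from 1, the first weight is small and the second can vanish. We therefore supplement the energy with a *lower* bound on the second difference of $\delta_k$.

**Theorem II.3 (Summability).** *We have $\sum_{k\ge1}\delta_k\le12LD^2$. In particular, $\delta_k\to0$.*

**Proof.** Fix $k\ge1$ and let $e=\nabla F(x_{k+1})-\nabla F(x_k)$. By (4) and the convexity of $R$,

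$$\delta_{k+1}-\delta_k\ge\langle g_k,x_{k+1}-x_k\rangle+\tfrac12\|e\|^2.$$

Here

$$x_{k+1}-x_k=a_k(x_k-x_{k-1})-g_{k+1}-d_k+e.$$

We also have $\langle g_k,x_k-x_{k-1}\rangle\ge\delta_k-\delta_{k-1}$ and $\langle g_k,e\rangle+\frac12\|e\|^2\ge-\frac12\|g_k\|^2$. Since $a_k\ge0$, Young's inequality yields

$$\delta_{k+1}-\delta_k-a_k(\delta_k-\delta_{k-1})\ge-\tfrac32\|g_k\|^2-\tfrac12\|g_{k+1}\|^2-\tfrac12\|d_k\|^2.\tag{6}$$

As $a_1=0$, the value $\delta_0$ does not occur.

Multiply (6) by $h_k$ and sum over $1\le k\le N$. Using $h_0=0$ and $h_ka_k=(t_k-1)(t_{k-1}-1)$, the left side becomes

$$h_N\delta_{N+1}-(t_N-1)(t_{N+1}-1)\delta_N-\sum_{k=1}^N\omega_k\delta_k,$$

where

$$\omega_k=t_{k-1}(t_k-t_{k-1})-(t_k-1)(t_{k+1}-t_k).$$

Since $h_k\le\min\{t_{k-1}^2,t_k^2\}$, we deduce

$$\sum_{k=1}^N\omega_k\delta_k\le t_N^2\delta_{N+1}+2\sum_{k=1}^{N+1}t_{k-1}^2\|g_k\|^2+\frac12\sum_{k=1}^Nh_k\|d_k\|^2.\tag{7}$$

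It remains to bound $\omega_k$ from below. Put $\Delta=t_k-t_{k-1}$, so that

$$t_{k-1}\Delta=\tfrac12(t_k-\sigma_k-\Delta^2).$$

If $\Delta\ge0$, then $\Delta^2\le25/64$ by (2). If $\Delta<0$, then $\Delta^2\le t_{k-1}^2-t_k^2\le\sigma_k$. Again by (2),

$$(t_k-1)(t_{k+1}-t_k)\le\tfrac12(t_k-1)+\tfrac18.$$

Therefore $\omega_k\ge\frac{23}{128}-\sigma_k\ge\frac16-\sigma_k$.

Substituting into (7), we see that $\frac16\sum_{k=1}^N\delta_k$ is at most four times the left side of (5). For the nearest minimizer, this is at most $2D^2$. □

**Remark II.4.** At most $12LD^2/\varepsilon$ iterates have a gap larger than $\varepsilon$. Section III shows that they can occur arbitrarily late.

### D. Convergence of the sequence

**Theorem II.5 (Weak convergence).** *The sequence $\{x_k\}$ converges weakly to a minimizer of $\Phi$.*

**Proof.** Given Theorem II.3, the argument of [8], [9] applies. The sequence is bounded and $\delta_k\to0$, so every weak cluster point is a minimizer.

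Let $p,p'$ be two cluster points. The energies $E_k$ for $x^\star=p$ and $x^\star=p'$ both converge. Subtracting them shows that $\langle z_k,p-p'\rangle$ has a limit $\ell$. By (3), the numbers $\xi_k=\langle x_k,p-p'\rangle-\ell$ satisfy

$$|\xi_{k+1}|\le(1-1/t_k)|\xi_k|+o(1)/t_k.$$

Since $\sum1/t_k=\infty$ by (2), we get $\xi_k\to0$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and $p=p'$. □

## III. Worst-case lower bounds

### A. Exact estimates and constant slopes

No estimator is specified in [1]. We use the curvature on the active set, which governs the local rates in [13]. In all our examples, $R$ is zero or separable and piecewise linear. A coordinate is *active* if it is not at a kink of $R$.

The estimate $\alpha_k$ is **exact** if it is the smallest positive eigenvalue of the Hessian of $F$ at $x_k$ in the active coordinates, or $0$ if that Hessian vanishes. On the real line with $R=0$, this is $F''(x_k)$. For our Lasso example, it is the smallest eigenvalue of the Gram matrix of the active columns. Ignoring zero eigenvalues, as is natural under quadratic growth, matters only in Theorems III.5 and IV.2.

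Our examples start from motion along a constant slope, which also underlies the worst cases in [14], [15]. Let $\tau_k$ be the sequence $t_k$ of FISTA, so that $\tau_k^2-\tau_k=\tau_{k-1}^2$ and $\tau_k\ge(k+2)/2$.

**Lemma III.1.** *Suppose that $\alpha_k=0$ for $1\le k<n$ and $G_k=b$ for $0\le k<n$. Then, for $1\le k\le n$,*

$$x_k=x_0-S_kb,\qquad z_k=x_0-\tau_{k-1}^2b,$$

*where the numbers $S_k$ are universal. They satisfy $S_1=1$, $S_2=2$, and, for $k\ge2$,*

$$S_{k+1}-S_k>1,\qquad\frac12<\frac{S_k}{\tau_{k-1}^2}<\frac12+\frac1{2\tau_{k-1}}.\tag{8}$$

**Proof.** The formula for $z_k$ follows from (3) and $\sum_{i<k}\tau_i=\tau_{k-1}^2$. With $S_0=0$, we have $S_{k+1}-S_k=1+a_k(S_k-S_{k-1})$, where $a_1=0$ and $a_k>0$ for $k\ge2$.

Set $\tau_{-1}=0$. By (3), $\tau_k^2S_{k+1}=\tau_{k-1}^2S_k+\tau_k^3$. Summing, with $2\tau_i^3=\tau_i^4-\tau_{i-1}^4+\tau_i^2$, gives

$$2\tau_{k-1}^2S_k=\tau_{k-1}^4+\sum_{i<k}\tau_i^2.$$

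For $k\ge2$ the last sum lies strictly between $0$ and $\tau_{k-1}^3$. □

So $z_k$ travels almost twice as far as $x_k$. When $x_k$ reaches a minimizer, $z_k$ is close to the mirror image of $x_0$.

**Lemma III.2.** *Fix $n\ge2$. For small $\varepsilon>0$, consider a scalar problem with $F(u)=\varepsilon u^2/2$ and $R(u)=cu$ for $u\ge0$. Take step-size 1, $x_0=1$, and $\alpha_k=\varepsilon$ for $1\le k<n$. There is $c>0$ such that $x_k>0$ for $k<n$ and $x_n=0$, whatever the convex extensions to $u<0$. As $\varepsilon\to0$,*

$$t_{n-1}\to\tau_{n-1},\qquad -z_n\to w_n\stackrel{\rm def}{=}\frac{\tau_{n-1}^2}{S_n}-1>\frac{\tau_{n-1}-1}{\tau_{n-1}+1}.$$

**Proof.** The recursion $x_{k+1}=(1-\varepsilon)y_k-c$ gives $x_k=A_k-cB_k$, with $A_k\to1$ and $B_k\to S_k$ as $\varepsilon\to0$. Take $c=A_n/B_n$. Then $x_n=0$, and $x_k\to1-S_k/S_n>0$ for $k<n$.

For small $\varepsilon$ we have $y_k=(x_{k+1}+c)/(1-\varepsilon)>0$ and $x_{k+1}\ge0$ for $k<n$. Hence the recursion is indeed $x_{k+1}=T(y_k)$. The limits and the inequality follow from Lemma III.1. □

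### B. The Lasso

**Theorem III.3 (No decay of the worst case).** *For every $N\ge3$ there are a problem $\min_{x\in\mathbb R^2}\frac12\|\mathcal Kx-f\|^2+\lambda\|x\|_1$, with $L=\|\mathcal K\|^2$, and a starting point with $D>0$, for which Ada-FISTA with exact estimates gives*

$$\delta_N\ge\Big(\frac{N-2}{N+2}\Big)^2\frac{LD^2}4.$$

**Proof.** Apply Lemma III.2 with $n=N-1$, and put $w=-z_n$ and $M=w/2$. Take

$$\mathcal K=\mathrm{diag}(\sqrt\varepsilon,1),\qquad\lambda=\frac{c+M}2,\qquad f=\Big(\frac{\lambda-c}{\sqrt\varepsilon},\,1+\lambda\Big),\qquad x_0=(1,1).$$

The second coordinate stays at its optimal value 1. Up to a constant, the objective in the first coordinate $u$ is

$$\tfrac12\varepsilon u^2+cu_++M(-u)_+.$$

Thus $L=D=1$. Moving a linear term between $F$ and $R$ does not change $T$, so Lemma III.2 describes the first $n$ iterates.

The exact estimate is $\varepsilon$ while $u>0$, and it is $1$ at iteration $n$, where $u=0$. By Observation II, the first coordinate of $x_N$ is

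$$-(1-\varepsilon)w+M=-(\tfrac12-\varepsilon)w.$$

Hence $\delta_N\ge(1-2\varepsilon)w^2/4$. Since $\tau_{N-2}\ge N/2$, we have $w_n>(N-2)/(N+2)$. A sufficiently small $\varepsilon$ gives the claim. □

**Remark III.4.** Together with Theorem II.2(i), this shows that the worst-case gap tends to exactly $LD^2/4$. That is also the worst case after a single Forward–Backward step [15].

The problem depends on $N$, so there is no conflict with fast local convergence on a fixed Lasso problem. In the example $x_{N-1}$ is optimal, so an optimality test would stop before the jump. Section III-D shows that such a safeguard does not restore acceleration.

### C. Bounded estimates

The last example uses the extreme estimate $\alpha_k=L$. The failure persists for every positive value.

**Theorem III.5 (Dependence on the size of the estimates).** *Let $\bar\alpha\in\,]0,L]$ and $N\ge8$. There are a problem in $\mathbb R^3$ and a starting point with $D>0$ for which the exact estimates $\alpha_1,\dots,\alpha_{N-1}$ are nondecreasing and at most $\bar\alpha$, and*

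$$\delta_N\ge10^{-4}\big(\sqrt{\bar\alpha}+\sqrt L/N\big)^2D^2.$$

**Proof.** *Construction.* Let $2\le n\le N-1$, to be chosen below. With $\varepsilon<\bar\alpha$ and $c$ as in Lemma III.2, take

$$F=\tfrac12\varepsilon u_+^2+\tfrac12\bar\alpha v_1^2+\tfrac12v_2^2,\qquad R=cu_++M(\bar u-u)_+,\qquad x_0=(1,0,0),$$

where $M>0$ and $\bar u\le0$. Then $L=D=1$, and only the coordinate $u$ moves. The exact estimate is $\varepsilon$ for $u>0$ and $\bar\alpha$ for $u\le0$.

First ignore the term with $M$. We have $u_n=0$ and $z_n=-w$ for some $w>0$. From then on $G_k=0$, so $z_k$ is constant. By (3), $u_k$ decreases, and $y_{N-1}=u_{N-1}-\beta$ with

$$\beta=\frac w{t_{N-1}}\prod_{k=n}^{N-2}\Big(1-\frac1{t_k}\Big).$$

Now set $\bar u=u_{N-1}$ and $M=\beta/2$. This changes no iterate before $x_N$. It gives $u_N=\bar u-\beta/2$ and $\delta_N=\beta^2/4$.

Put $s=\sqrt{\bar\alpha}$. By continuity, it suffices to find $n$ such that $\beta>(s+1/N)/50$ in the limit $\varepsilon\to0$. Recall that $w_n>3/5$ whenever $\tau_{n-1}\ge4$.

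*Case $Ns<8$.* Take $n=N-1$. Then $\tau_{n-1}\ge4$ and $t_{N-1}\le N$, so $\beta>3/(5N)>(s+1/N)/15$.

*Case $Ns\ge8$.* Let $\psi$ be the map $t_{k-1}\mapsto t_k$ for the estimate $\bar\alpha$. It is nondecreasing and 1-Lipschitz, and

$$\psi(t)\le1+\sqrt{\frac{1-s}{1+s}}\;t\le1+\Big(1-\frac s2\Big)t.$$

Put $\theta=4/s\ge4$. Then $\psi(t)\le(1-s/4)t$ for $t\ge\theta$, and $\psi(t)<\theta$ for $t\le\theta$.

For a given $n$, the value of $t_{N-2}$ is $P(n)=\psi^{N-1-n}(\tau_{n-1})$, where the power denotes iteration. We have $P(1)<\theta\le N/2\le P(N-1)$. Choose $n$ with $P(n-1)<\theta\le P(n)$.

Then $t_k\ge\theta$ for $n-1\le k\le N-2$. These values decrease geometrically, so

$$\sum_{k=n}^{N-2}\frac1{t_k}\le\frac1\theta\sum_{i\ge0}\Big(1-\frac s4\Big)^i=1.$$

Each term is at most $1/4$, so the product in $\beta$ is at least $e^{-4/3}$. Moreover,

$$t_{N-1}=\psi^{N-n}(\tau_{n-1})\le\psi^{N-n}(\tau_{n-2})+1=P(n-1)+1\le5/s.$$

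Thus $\beta\ge\frac3{25}e^{-4/3}s>(s+1/N)/50$, because $1/N\le s/8$. □

**Remark III.6.** In this example the estimate increases once and then stays at its final value, which is the situation Ada-FISTA was designed for. By Theorems II.2(ii) and III.5, a cap $\bar\alpha$ on the estimates preserves the $O(LD^2/N^2)$ guarantee at iteration $N$ if and only if $\bar\alpha=O(L/N^2)$.

### D. The best iterate

**Proposition III.7.** *For every $N\ge1$ there are a problem in $\mathbb R$, with $R=0$, and a starting point with $D>0$, for which exact estimates give $\min_{k\le N}\delta_k\ge LD^2/(10N)$.*

**Proof.** Let $c=1/(4N)$, $\eta=c/(10N)$ and $c'=c-(N+\frac12)\eta\ge0.85c$. Define $x_0=1$ and $x_{k+1}=x_k-(c-k\eta)$, so that $x_N\ge3/4$.

Let $F(0)=F'(0)=0$. Set $F''=1$ on $]0,c'[$ and on the disjoint intervals of length $\eta$ centred at $x_0,\dots,x_N$, and $F''=0$ elsewhere. Then $F'(x_k)=c-k\eta$ and $F''(x_k)=1$.

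Ada-FISTA therefore reduces to gradient descent and generates these points. Finally, $D=1$ and $F(x_k)\ge c'(x_N-c')\ge c'/2\ge1/(10N)$ for $k\le N$. □

## IV. Slow convergence on a fixed problem

We now chain infinitely many fresh starts within one problem. Both examples have $R=0$, $L=1$ and exact estimates in $\{0,L\}$.

### A. The objective function

**Theorem IV.1 (No rate).** *Let $\varepsilon_k>0$ tend to zero. There is a convex $F:\mathbb R\to\mathbb R$ with 1-Lipschitz derivative and a unique minimizer such that Ada-FISTA, with $x_0=1$ and $\alpha_k=F''(x_k)$, satisfies*

$$\limsup_{k\to\infty}\ \delta_k/\varepsilon_k=+\infty.$$

**Proof.** Let $\rho=(\sqrt5-2)/10\approx0.0236$. Choose integers $12\le n_0\le n_1\le\cdots$ such that $\varepsilon_k\le\rho^{2j}/(j+1)$ for all $k\ge n_j$. Set

$$c_j=\frac{3\rho^j}{2\tau_{n_j-1}^2},\qquad\xi_j=\rho^j-c_jS_{n_j},\qquad m_j=\frac{\rho^j}5.$$

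Since $\tau_{n_j-1}>6$, we have $c_j\le\rho^j/24$, and (8) gives $\xi_j\in[\rho^j/8,\rho^j/4]$.

Let $I_j$ be the open interval of length $c_j-c_{j+1}$ centred at $\xi_j$. It lies in $]\rho^j/10,\rho^j/3[$. Let

$$J_j=\big]-\rho^j/4,\ -\rho^j/4+m_j-m_{j+1}\big[.$$

It contains $-\rho^j/10$ and lies to the left of $-\rho^j/20$. All these intervals are disjoint.

Define $F$ by $F(0)=F'(0)=0$, with $F''=1$ on these intervals and $F''=0$ elsewhere. Its only minimizer is $0$. Adding up the lengths of the intervals shows that

- $F'=c_j$ on a neighbourhood of $[\xi_j+c_j,\rho^j]$;
- $F'=-m_j$ on $[-\rho^j/2,-\rho^j/4]$ and slightly to its left.

Suppose that the algorithm starts afresh from $\rho^j$. By Lemma III.1 and induction, its next iterates are $\rho^j-c_jS_k$ for $1\le k\le n_j$. Indeed, all the gradient points $y_k$, and all these iterates except the last, lie in $[\xi_j+c_j,\rho^j]$.

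The last iterate is $\xi_j\in I_j$, where the estimate is 1. By Observation II, the algorithm starts afresh from

$$\rho^j-c_j\tau_{n_j-1}^2=-\rho^j/2.$$

The next two iterates are $-3\rho^j/10$, where the estimate is 0, and $-\rho^j/10\in J_j$, where it is 1. The algorithm then starts afresh from

$$-\frac{\rho^j}2+m_j\tau_1^2=\Big(\frac{3+\sqrt5}{10}-\frac12\Big)\rho^j=\rho^{j+1}.$$

So the cycle repeats for every $j$. The point $-3\rho^j/10$ is visited at an iteration $k\ge n_j$, and there

$$\delta_k\ge m_j\cdot\frac{\rho^j}{20}=\frac{\rho^{2j}}{100}\ge\frac{j+1}{100}\,\varepsilon_k.\qquad\square$$

### B. The length of the steps

The experiments in [1] measure progress by $\|x_k-x_{k-1}\|$. In infinite dimension this quantity need not vanish. We use the Moreau envelope of a support function, a device also employed for lower bounds in [16].

**Theorem IV.2 (Steps that do not vanish).** *There is a convex $F:\ell^2\to\mathbb R$ with 1-Lipschitz gradient, minimized at $0$, and a unit vector $x_0$, such that Ada-FISTA with exact estimates satisfies $\|x_k-x_{k-1}\|\ge2/5$ for infinitely many $k$.*

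**Proof.** *Construction.* Let $(e_j)_{j\ge1}$ be the canonical basis. Put $c_j=\tau_{n_j-1}^{-2}$ and $\mu_j=c_jS_{n_j}$, where the integers $n_j$ grow so fast that

$$\sum_j\big(\sqrt{c_j}+c_{j+1}/c_j\big)\le1/100.$$

Then $c_j\le10^{-4}$, and $0.5<\mu_j<0.505$ by (8). Define $l_1=1$ and $l_{j+1}>0$ by

$$l_{j+1}^2=l_j^2\,\frac{1-\mu_j}{\mu_j(1+c_{j+1}/c_j)}.\tag{9}$$

By (8), the fraction lies between $(1-2\sqrt{c_j})(1-c_{j+1}/c_j)$ and 1. Hence $0.98\le l_j^2\le1$.

Let $p_j=l_je_j$ and $b_j=c_j(p_j-p_{j+1})$. Let $C$ be the closed convex hull of the $b_j$, and set

$$F(x)=\max_{b\in C}\ \langle b,x\rangle-\tfrac12\|b\|^2.$$

Then $\nabla F$ is the projection $P_C$ onto $C$. As $b_j\to0$, we have $0\in C$, so $0$ minimizes $F$. We take $x_0=p_1$ and show that a fresh start from $p_j$ leads to one from $p_{j+1}$.

*The straight part.* Write $x(s)=(1-s)p_j+sp_{j+1}$ for $s\in[0,\mu_j]$. Then

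$$\langle x(s),b_j\rangle=c_j\big((1-s)l_j^2-sl_{j+1}^2\big),\qquad\langle x(s),b_{j+1}\rangle=c_{j+1}sl_{j+1}^2,$$

and $\langle x(s),b_i\rangle\le0$ for all other $i$. By (9), the first product exceeds the second for $s<\mu_j$, and they are equal at $s=\mu_j$.

Hence $P_C(x(s)+b_j)=b_j$. For $s<\mu_j$ the inequalities are strict, uniformly in $i\neq j$, so $P_C$ is constant near $x(s)+b_j$.

By Lemma III.1 and induction, the iterates after a fresh start from $p_j$ are $x(c_jS_k)$ for $1\le k\le n_j$. Indeed, the gradient points are $x(c_jS_k)+b_j$. For $k<n_j$, the iterate equals $x(c_j(S_k+1))+b_j$ with $c_j(S_k+1)<\mu_j$, so its estimate is 0.

*The jump.* Let $q=x(\mu_j)$ be the last of these iterates. Let $b$ be the point nearest to the origin on the line through $b_j$ and $b_{j+1}$. Since $\langle b_j,b_{j+1}\rangle<0$, it lies strictly between them. Since $q\perp b_j-b_{j+1}$, it is also the projection of $q$ onto that line.

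Using $\|b\|\le\|b_{j+1}\|\le\sqrt2\,c_{j+1}$, we get

$$\langle q-b,b\rangle=\langle q,b_{j+1}\rangle-\|b\|^2\ge0.4\,c_{j+1}.$$

In contrast, $\langle q-b,b_i\rangle$ is zero for $i<j-1$ and negative for $i=j-1$. For $i\ge j+2$ it is at most $2c_{j+1}c_i\le0.01\,c_{j+1}$.

Thanks to this uniform gap, $P_C$ coincides near $q$ with the projection onto the line. So $\nabla^2F(q)$ is an orthogonal projector of rank one, and the exact estimate is 1. By Observation II, the algorithm starts afresh from

$$p_j-\tau_{n_j-1}^2b_j=p_{j+1}.$$

The iterate after $q$ is $p_{j+1}-b_{j+1}$, whose $j$-th coordinate is zero. The $j$-th coordinate of $q$ is $(1-\mu_j)l_j>2/5$. Hence every cycle contains a step of length at least $2/5$. □
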